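# The Query Complexity of Taylor Attribution Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Taylor framework of Deng et al. (2021) describes an attribution method by how it shares the Taylor terms of a model among $n$ features. It does not say what the resulting attribution costs. We determine this cost, up to constant factors, at every fixed order $K$ and for every anonymous rule that shares each term among its own features. Such a rule has an integer exponent $r$, which can be read from its weights. If $r=0$, then $K$ gradient queries compute the rule exactly. If $r\ge1$, estimating it to Euclidean error $\varepsilon$ on bounded models of degree $K$ takes
$$\Theta\big(\min\{n^r,\ \varepsilon^{-2r/(r+1)}\}\big)$$
queries. The lower bound holds for adaptive randomized algorithms, and the matching estimator converges faster than Monte Carlo. Among anonymous rules that follow the framework's first two principles, only Integrated Gradients has exponent $0$, and the Shapley value has the largest exponent, $\lfloor (K-1)/2\rfloor$. Meeting the third principle by averaging over independent baseline noise always gives exponent $\lfloor K/2\rfloor$, the largest of any rule.

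## 1 Introduction

Attribution methods explain a prediction by giving a score to each input feature. Deng et al. (2021) showed that seven such methods can be read as ways of distributing the terms of a Taylor expansion. From this they drew three principles: the approximation error should be low, each term should go to the features that occur in it, and the baseline should be unbiased. Of the methods they examined, only Expected Gradients follows all three.

Their numerical checks of the reformulations stop at second order, because they regard higher orders as intractable. An order-$K$ expansion has about $n^K$ terms. However, an attribution consists of only $n$ weighted sums of these terms, and one backward pass already returns $n$ numbers. This raises three questions.

- **Cost**: *How many passes does an order-$K$ attribution need?*
- **Accuracy**: *How much is saved by allowing an error?*
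- **Principles**: *Which of the principles are expensive to follow?*

Partial answers exist for exact Shapley values computed from function values (Uribarri and Matakos 2026), and for the trace or diagonal of a Hessian (Meyer et al. 2021; Baston and Nakatsukasa 2022; Liaw et al. 2026). A general answer faces two obstacles. The first (**Ch1**) is cancellation. Integrated Gradients uses every Taylor term and is cheap, whereas Occlusion-1 uses very few and is not, so counting terms gives no lower bound. The second (**Ch2**) is that the natural algorithms, enumeration and sampling, turn out to be suboptimal.

We handle the first obstacle by expanding a rule in power sums. A construction with roots of unity isolates any single term of this expansion and hides a large random matrix in it. We handle the second by summing exactly over a few influential features and sampling the remainder. The paper makes three contributions:

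- We prove a query lower bound for every anonymous Taylor rule, jointly in the dimension and the error, in every $\ell_p$ norm with $1\le p\le2$.
- We give an unbiased estimator that attains this bound, with no logarithmic loss.
- We compute the exponents of existing methods and determine which exponents the three principles allow.

## 2 A General Cost Framework for Taylor Attribution

We rescale coordinates so that the input is $\mathbf 0$ and the baseline is $\mathbf 1$. For a random baseline, the unit of length is the noise level. The order-$K$ expansion is then
$$f(z)=\sum_{|\kappa|\le K}T_\kappa z^\kappa ,$$
and the coefficients $T_\kappa$ are the Taylor terms of Deng et al. We ignore the overall sign of an attribution. The order $K$ and the rule are fixed throughout. **Unspecified constants, including those in $\Theta(\cdot)$, depend only on $K$ and the rule.**

| Symbol | Description |
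|---|---|
| $w_i(\kappa)$ | Share of $T_\kappa$ given to feature $i$ |
| $a(f)$ | Attribution vector |
| $G_i$ | Generating polynomial of the rule |
| $P_k$ | Power sum $y_1^k+\dots+y_n^k$ |
| $r$ | Exponent of the rule |
| $\theta$ | $r/2+1-1/p$ |
| $Q_p(n,\varepsilon)$ | Queries needed for $\ell_p$ error $\varepsilon$ |

*Table 1: Main symbols.*

### 2.1 Rules and Queries

A *Taylor rule* has the form
$$a_i(f)=\sum_{1\le|\kappa|\le K}w_i(\kappa)\,T_\kappa .$$
We call it *anonymous* if two conditions hold:

1. $w_i(\kappa)=0$ whenever $\kappa_i=0$.
2. $w_i(\kappa)$ depends only on $\kappa_i$ and on the multiset of the other nonzero entries of $\kappa$. In particular, it does not depend on $n$.

The weights may be arbitrary real numbers. The rule is *complete* if $\sum_iw_i(\kappa)=1$ for $1\le|\kappa|\le K$. A complete anonymous rule accounts for every term and shares it among its own features, which is what the first two principles require at order $K$.

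Let $\mathcal F$ be the set of real polynomials of degree at most $K$ with $|f|\le1$ on $[0,1]^n$. A *query* at any $z\in\mathbb R^n$ returns the exact values $f(z)$ and $\nabla f(z)$. It models one forward and one backward pass.

Let $Q_p(n,\varepsilon)$ be the least $m$ such that some adaptive randomized algorithm with at most $m$ queries outputs $\hat a$ satisfying
$$\Pr\big[\|\hat a-a(f)\|_p\le\varepsilon\big]\ge 2/3\qquad\text{for every }f\in\mathcal F .$$

### 2.2 The Exponent of a Rule

Define
$$G_i(y)=\sum_{1\le|\kappa|\le K}w_i(\kappa)\frac{y^\kappa}{\kappa!},\qquad\text{so that}\qquad a_i(f)=G_i(\partial)f(\mathbf 0).$$
A *pattern* is a list $\mathbf k=(k_0;k_1,\dots,k_l)$ of positive integers with $l\ge0$, $k_1\ge\dots\ge k_l$ and $|\mathbf k|:=\sum_{b=0}^l k_b\le K$.

**Lemma 1.** *For every anonymous rule there are unique numbers $c_{\mathbf k}$ such that, for all $n$ and $i$,*
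$$G_i(y)=\sum_{\mathbf k}c_{\mathbf k}\;y_i^{k_0}P_{k_1}\cdots P_{k_l}.\tag{1}$$

The **exponent** $r$ of the rule is the largest number of entries $k_b\ge2$, counting $b=0$, in a pattern with $c_{\mathbf k}\neq0$. The zero rule has exponent $0$. Clearly $r\le\lfloor K/2\rfloor$.

For example, take $K=2$, and let feature $i$ receive shares $\alpha$, $\beta_d$ and $\beta_t$ of the terms $z_i$, $z_i^2$ and $z_iz_j$. Then
$$G_i=\alpha y_i+\beta_t\,y_iP_1+(\beta_d/2-\beta_t)\,y_i^2 .$$
The exponent is $0$ if $\beta_t=\beta_d/2$, and $1$ otherwise.

### 2.3 Matching Lower and Upper Bounds

Fix an anonymous rule with exponent $r$. Let $1\le p\le2$ and $\theta=r/2+1-1/p$. A negative power of $\varepsilon=0$ is read as $\infty$. All proofs are in Appendix A.

**Theorem 1.** *If $r\ge1$, there are constants $c,\varepsilon_0>0$ such that, for all $n\ge K$ and $0\le\varepsilon\le\varepsilon_0$,*
$$Q_p(n,\varepsilon)\ge c\,\min\{n^r,\varepsilon^{-r/\theta}\}.$$

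The hard models use $O(d)$ features to encode Gaussian matrices of size $d^r\times d^r$. The attribution determines traces or partial traces of these matrices. A query reveals at most one left product and one right product with each of them.

**Theorem 2.** *If $r=0$, then $K$ queries compute $a(f)$ exactly. If $r\ge1$, there is a constant $C$ such that, for all $n\ge1$ and $0\le\varepsilon\le1$,*
$$Q_p(n,\varepsilon)\le C\,\min\{n^r,\varepsilon^{-r/\theta}\}.$$
*The estimator is unbiased and queries only points of $[0,1]^n$.*

The estimator first samples about $d$ features according to the size of their partial derivatives. It freezes the other features at random values and integrates over the chosen ones exactly, which takes $O(d^r)$ queries. It then corrects the result with $d^r$ random samples.

For $r\ge1$, the two theorems give
$$Q_2=\Theta\big(\min\{n^r,\varepsilon^{-2r/(r+1)}\}\big),\qquad Q_1=\Theta\big(\min\{n^r,\varepsilon^{-2}\}\big).$$

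### 2.4 Relative Error

Deng et al. compare two attributions through the ratio $\|\hat a-a\|_2^2/\|a\|_2^2$. By this measure, a small constant error is already as expensive as the exact answer.

**Theorem 3.** *If $r\ge1$, there is a constant $\delta>0$ with the following property. For $n\ge K$, achieving $\|\hat a-a(f)\|_2\le\delta\|a(f)\|_2$ with probability $2/3$ on every $f\in\mathcal F$ takes $\Theta(n^r)$ queries.*

## 3 Revisiting the Cost of Existing Attribution Methods

### 3.1 Exponents of the Methods

The weights below are those derived by Deng et al. (2021, 2023). For a model of degree at most $K$, each rule equals the original method.

**Gradient\*Input.** This method returns $\partial_if(\mathbf 0)$, so it keeps only the first-order terms.

**Occlusion-1.** This method returns $f(e_i)-f(\mathbf 0)$, the sum of the terms that involve feature $i$ alone.

**Integrated Gradients** (Sundararajan, Taly and Yan 2017). The weights are $w_i(\kappa)=\kappa_i/|\kappa|$.

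**Shapley value.** Each term is divided equally among the features that occur in it.

**Expected Gradients** (Erion et al. 2019). With Gaussian baselines centred at the input, the weights are $w_i(\kappa)=\frac{\kappa_i}{|\kappa|}\,\mathbb E\Delta^\kappa$, where $\Delta\sim N(0,I)$.

**Theorem 4.** *For $K\ge2$, these methods have the exponents in Table 2.*

| Method | Exponent $r$ | Order of $Q_2$, $K=2$ | $K=4$ | $K=6$ |
|---|---|---|---|---|
| Gradient\*Input | $0$ | $1$ | $1$ | $1$ |
| Integrated Gradients | $0$ | $1$ | $1$ | $1$ |
| Occlusion-1 | $1$ | $n\wedge\varepsilon^{-1}$ | $n\wedge\varepsilon^{-1}$ | $n\wedge\varepsilon^{-1}$ |
| Shapley value | $\lfloor\frac{K-1}2\rfloor$ | $1$ | $n\wedge\varepsilon^{-1}$ | $n^2\wedge\varepsilon^{-4/3}$ |
| Expected Gradients | $\lfloor\frac K2\rfloor$ | $n\wedge\varepsilon^{-1}$ | $n^2\wedge\varepsilon^{-4/3}$ | $n^3\wedge\varepsilon^{-3/2}$ |

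*Table 2: Exponents and optimal query counts. The symbol $\wedge$ denotes the minimum.*

### 3.2 Analysis of the Costs

Expected Gradients is normally estimated by sampling baselines, which has the Monte Carlo rate $\varepsilon^{-2}$. In high dimension this rate is optimal for $\ell_1$ error. For Euclidean error it is suboptimal at every fixed order, although the optimal power of $1/\varepsilon$ tends to $2$ as $K$ grows.

Exact Shapley values at interaction order $K$ take $\Theta(n^{\lceil K/2\rceil})$ coalition values (Uribarri and Matakos 2026). For models of degree $K$, our bound is $\Theta(n^{\lceil K/2\rceil-1})$. Gradients at arbitrary points therefore save exactly one factor of $n$.

The estimator of Theorem 2 uses the model only through gradients of directional derivatives at the input. Automatic differentiation supplies these for any smooth network. Counting each as a query, the upper bound also applies to the order-$K$ reformulation of a network whose Taylor polynomial lies in $\mathcal F$. The higher-order derivative tensors never have to be formed.

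### 3.3 The Price of the Three Principles

**First and second principles.** These allow a whole range of costs.

**Theorem 5.** *The exponents of complete anonymous rules are exactly $0,1,\dots,\lfloor(K-1)/2\rfloor$, and each occurs with nonnegative weights. The only such rule with exponent $0$ is Integrated Gradients.*

At third order, for instance, a complete anonymous rule has one free parameter, the share $\lambda$ of $z_i^2z_j$ given to $i$. The cubic part of $G_i$ is
$$\tfrac16\,y_iP_1^2+\big(\tfrac\lambda2-\tfrac13\big)\big(y_i^2P_1-y_iP_2\big).$$
The choice $\lambda=2/3$ costs $O(1)$ queries. Every other choice costs $\Theta(\min\{n,1/\varepsilon\})$ for Euclidean error.

**Third principle.** Deng et al. suggest two kinds of unbiased baseline. One shifts all features by the same amount, and the other averages over random offsets. Both are cases of an infinite exchangeable sequence of offsets $\Delta_1,\Delta_2,\dots$. Averaging a rule $w$ over such baselines gives the anonymous rule
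$$\bar w_i(\kappa)=w_i(\kappa)\,\mathbb E\Delta^\kappa .$$

**Theorem 6.** *Let $K\ge2$ and let $w$ be complete and anonymous. Let $(\Delta_j)_{j\ge1}$ be exchangeable with $\mathbb E|\Delta_1|^K<\infty$. If all the $\Delta_j$ are almost surely equal, the exponent of $\bar w$ is at most that of $w$. Otherwise it equals $\lfloor K/2\rfloor$.*

For Integrated Gradients, the two suggestions thus lie at opposite ends of the scale, and no such baseline distribution lies between them. Once the offsets differ across features, no choice of complete weights lowers the exponent.

## 4 Related Work

**Attribution.** Deng et al. (2023) extend the Taylor framework to fourteen methods. Lundstrom and Razaviyayn (2023) characterize Integrated Gradients through axioms, whereas Theorem 5 singles it out by cost. Its exact evaluation on polynomials is classical quadrature; see Feng et al. (2026) for exact attribution in polynomial networks. Hu and Wang (2023) give exact Shapley formulas for models of bounded interaction order. Uribarri and Matakos (2026) prove sharp lower bounds for that problem, for coalition values and zero error. Liaw et al. (2026) estimate leave-one-out scores by sketching. They prove a lower bound for quadratic models, with entrywise error and a Frobenius normalization.

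**Trace estimation.** Treating a small part of a matrix exactly and sampling the rest is the idea behind Hutch++ (Meyer et al. 2021) and Diag++ (Baston and Nakatsukasa 2022). Their $1/\varepsilon$ rates are the precedent for our case $r=1$. Our random probes are those of Verma, Pratap and Kang (2025), who obtain Monte Carlo rates for tensor diagonals. That a bounded low-degree polynomial is close to a function of few coordinates goes back to Dinur et al. (2007).

**Tools for the lower bound.** Pratt (2019) relates the number of evaluations needed to apply a differential operator to its Waring rank. Boij et al. (2020) study this rank for symmetric forms of small degree, using power sums. Our use of roots of unity follows Good's (1975) formula for cumulants. The Gaussian conditioning argument is standard for matrix-vector queries (Simchowitz, El Alaoui and Recht 2018) and is also used by Liaw et al. The bound on the size of a random polynomial is the Kahane–Salem–Zygmund argument (Kahane 1985).

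We are not aware of an earlier classification of attribution rules by query cost, or of earlier matching rates for $r\ge2$.

## 5 Conclusion and Future Work

A single integer determines the query cost of an anonymous Taylor rule for exact computation, additive error and small relative error. Integrated Gradients is the cheapest complete rule and the Shapley value is among the most expensive. Averaging over independent baseline noise gives the largest exponent possible.

The results have three limits. The constants grow with $K$, and we have not optimized them. The lower bounds concern queries, so they do not restrict algorithms that read the weights of a network. Finally, Occlusion-patch, DeepLIFT and $\epsilon$-LRP are not anonymous rules, since their shares depend on a partition of the features or on the network. Finding the sharp dependence on $K$ is a natural next step.

## Appendix A: Proofs of the Theorems

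The positive constants $c$ and $C$ may change from line to line.

### Proof of Lemma 1

By anonymity, $G_i=\sum_{s\ge1}y_i^s\,h_s(y_{-i})$. Here each $h_s$ is a combination of monomial symmetric functions of degree at most $K-s$, with coefficients independent of $n$. Each of these is a fixed polynomial in the power sums of $y_{-i}$, which are $P_k-y_i^k$. Expanding gives (1), and this step preserves degrees.

For $n>K$, the polynomials $y_i,P_1,\dots,P_K$ are algebraically independent. This gives uniqueness. ∎

### Proof of Theorem 1

Fix a pattern $\mathbf k$ with $c_{\mathbf k}\ne0$ for which $R=\{b:k_b\ge2\}$ has $r$ elements. Let $d$ be an integer with $1\le d\le n/K$.

For $0\le b\le l$ and $j\in[d]$, choose pairwise disjoint blocks $S_{b,j}$ of $k_b$ features. Write the variables of this block as $z_{b,j,s}$, with $0\le s<k_b$. Let $\omega_b$ be a primitive $k_b$-th root of unity, and put
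$$\zeta_{b,j}(z)=\sum_{s}\omega_b^{\,s}z_{b,j,s},\qquad A_j(f)=\sum_{i\in S_{0,j}}a_i(f).$$
We extend $a$ linearly to complex polynomials. It commutes with taking real parts.

**Step 1: isolating the pattern.**

**Lemma 2.** *There is a real constant $\gamma\neq0$ with the following property. Let $\alpha=(\alpha_{b,j})$ be an array of nonnegative integers whose row $b$ sums to $k_b$, for every $b$. If each row has exactly one nonzero entry and $\alpha_{0,j}=k_0$, then $A_j(\zeta^\alpha)=\gamma$. Otherwise $A_j(\zeta^\alpha)=0$.*

*Proof.* Define $y(t)$ by $y(t)\cdot z=\sum_{b,j}t_{b,j}\zeta_{b,j}(z)$. Since $G_i(\partial)e^{y\cdot z}|_{z=0}=G_i(y)$, comparing coefficients gives
$$a_i(\zeta^\alpha)=\alpha!\,[t^\alpha]\,G_i(y(t)).\tag{2}$$
For $e\ge1$, the sum of $y_i(t)^e$ over $i\in S_{b,j}$ is $k_bt_{b,j}^e$ if $k_b$ divides $e$, and is zero otherwise.

A pattern $\mathbf k'$ contributes to $\sum_{i\in S_{0,j}}G_i(y(t))$ the product
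$$c_{\mathbf k'}\Big(\sum_{i\in S_{0,j}}y_i^{k'_0}\Big)P_{k_1'}\cdots P_{k'_{l'}} .$$
Each of the $l'+1$ factors is a combination of powers $t_{b,j'}^e$ in which $e$ is a positive multiple of $k_b$. The first factor involves only $t_{0,j}$.

To obtain a monomial of degree exactly $k_b$ in every row $b$, each row must be supplied by exactly one factor, of degree $k_b$. Row $0$ must be supplied by the first factor. This forces $\mathbf k'=\mathbf k$, and it forces $\alpha$ to have the stated form.

For such $\alpha$, the coefficient is $c_{\mathbf k}\prod_bk_b$ times the number of permutations of $\{1,\dots,l\}$ that preserve $b\mapsto k_b$. Multiplying by $\alpha!=\prod_bk_b!$ gives $\gamma$. ∎

**Step 2: the random model.** Put $N=d^r$. For $J\in[d]^R$, define
$$u_J=\prod_{b\in R}\zeta_{b,J_b},\qquad v_J=\prod_{b\in R}\zeta_{b,J_b}^{\,k_b-1},\qquad \varphi=\prod_{b\ge1,\ b\notin R}\zeta_{b,1}.$$
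Let $W,W_1,\dots,W_d$ be independent complex $N\times N$ matrices. The real and imaginary parts of all their entries are independent standard normal variables. There are two cases.

- *Case $k_0\ge2$.* Let $f=\operatorname{Re}[\varphi\,u^{\mathsf T}Wv]$. Lemma 2 gives $A_j(f)=\gamma\operatorname{Re}\operatorname{tr}(E_jW)$, where $E_j$ is the coordinate projection onto $\{J:J_0=j\}$. This projection has rank $N/d$.
- *Case $k_0=1$.* Let $f=\operatorname{Re}[\varphi\sum_j\zeta_{0,j}\,u^{\mathsf T}W_jv]$. Lemma 2 gives $A_j(f)=\gamma\operatorname{Re}\operatorname{tr}W_j$.

Let $\nu$ be the number of matrices used, so $\nu=1$ in the first case and $\nu=d$ in the second. In both cases $\deg f\le K$, and $A_j(f)/\gamma$ is Gaussian with variance
$$\eta^2=\nu N/d .$$

**Step 3: the size of the model.** Apart from the factor $\varphi$, the expression inside $\operatorname{Re}$ is a multilinear form with $\nu N^2$ independent Gaussian coefficients. Its arguments are the vectors $(\zeta_{b,j})_j$ and $(\zeta_{b,j}^{k_b-1})_j$ for $b\in R$, together with $(\zeta_{0,j})_j$ in the second case. These are at most $K$ vectors in $\mathbb C^d$. On $[0,1]^n$ their entries have modulus at most $K^K$, and $|\varphi|\le1$.

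Split each argument into real and imaginary parts. By multilinearity, $\sup_{[0,1]^n}|f|$ is at most a constant times the largest modulus of the form on sign vectors. There are at most $2^{Kd}$ choices of sign vectors. For each choice, the real and imaginary parts of the form are centred normal with variance $\nu N^2$.

By the Gaussian tail bound and a union bound, with probability at least $0.99$,
$$\sup_{[0,1]^n}|f|\le\Lambda:=CN\sqrt{\nu d}.\tag{3}$$

**Step 4: what the queries leave unknown.** Fix the random seed of an algorithm that makes $m\le N/8$ queries. At each query point $z$, reveal $Wv(z)$ and $u(z)^{\mathsf T}W$ for every matrix $W$ in the model. By the product rule, these determine $f(z)$ and $\nabla f(z)$.

Let $U_1$ be the orthogonal projection onto the span of the vectors $v(z)$ at the query points. Let $U_2$ be the corresponding projection for the vectors $\overline{u(z)}$. Both have rank at most $m$.

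Each query reveals the projection of a standard Gaussian vector onto a subspace determined by the earlier answers. By induction on the queries, the component orthogonal to all these subspaces remains standard Gaussian. Hence, given the transcript, each matrix is distributed as a known matrix plus $(I-U_2)W'(I-U_1)$, with $W'$ a fresh Gaussian matrix.

For a fixed matrix $E$, the variable $\operatorname{Re}\operatorname{tr}(EW)$ is therefore conditionally Gaussian, with variance
$$\|(I-U_1)E(I-U_2)\|_F^2\ \ge\ \|E\|_F^2-\|U_1E\|_F^2-\|EU_2\|_F^2 .$$

In the first case take $E=E_j$. The subtracted terms sum over $j$ to at most $2m\le N/4$. So they exceed $N/(2d)$ for at most $d/2$ indices $j$. In the second case take $E=I$. The variance is then at least $N-2m\ge N/2$ for every $j$.

In both cases, at least $d/2$ of the variables $A_j(f)/\gamma$ have conditional variance at least $\eta^2/2$. Call their indices *good*.

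**Step 5: the error.** The output $\hat a$ is determined by the transcript. A Gaussian with variance at least $\eta^2/2$ has density at most $1/(\eta\sqrt\pi)$. So for each good $j$, the event
$$\Big|\sum_{i\in S_{0,j}}\hat a_i-A_j(f)\Big|\le|\gamma|\eta/10$$
has conditional probability at most $0.2/\sqrt\pi<1/8$.

By Markov's inequality, with probability at least $3/4$ this event fails for at least half of the good indices. Each of the corresponding blocks contains a feature whose error exceeds $|\gamma|\eta/(10K)$. Thus, with probability at least $3/4$,
$$\|\hat a-a(f)\|_p>c\,d^{1/p}\eta .\tag{4}$$

Now run the algorithm on $f/\Lambda$. Since $\Lambda$ is deterministic, the same argument applies after scaling. By (3) and (4), with probability at least $0.74$ the model lies in $\mathcal F$ and the error exceeds
$$c\,d^{1/p}\,\frac{\sqrt{\nu N/d}}{CN\sqrt{\nu d}}\ \ge\ \varepsilon_0\,d^{1/p-1}N^{-1/2}=\varepsilon_0\,d^{-\theta},$$
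for a constant $0<\varepsilon_0\le1$.

This holds for every seed. Averaging over seeds, there is a model in $\mathcal F$ on which the error exceeds $\varepsilon_0d^{-\theta}$ with probability greater than $1/3$. Therefore $Q_p(n,\varepsilon)>d^r/8$ whenever $\varepsilon\le\varepsilon_0d^{-\theta}$.

Finally, take $d=\lfloor\min\{n/K,(\varepsilon_0/\varepsilon)^{1/\theta}\}\rfloor$, which is at least $1$. Since $1/\theta\le2$, the resulting constant does not depend on $p$. ∎

### Proof of Theorem 2

If $r=0$, every pattern with $c_{\mathbf k}\neq0$ consists of ones. Then $a(f)$ is a fixed combination of the coefficients of $t\mapsto\nabla f(t\mathbf 1)$. This polynomial has degree at most $K-1$, so $K$ queries determine it. From now on, assume $r\ge1$.

We use two standard facts about a real function $g$ of independent uniform signs (O'Donnell 2014, Section 2.3 and Theorem 9.22).

- *Poincaré inequality:* $\operatorname{Var}g\le\frac14\sum_e\mathbb E(g-g^{\oplus e})^2$, where $g^{\oplus e}$ is $g$ evaluated with sign $e$ flipped.
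- *Hypercontractivity:* if $g$ has degree at most $k$, then $(\mathbb Eg^2)^{1/2}\le \exp(k)\,\mathbb E|g|$.

Let $D$ be the derivative of $f$ at $\mathbf 0$ of some order $h$ with $1\le h\le K$, viewed as a symmetric multilinear form. A *contraction* is a vector $D(\cdot,x^2,\dots,x^h)\in\mathbb R^n$ with all $x^s\in[-1,1]^n$.

**Lemma 3.** *There is a constant $B$, depending only on $K$, such that for $f\in\mathcal F$ every contraction has $\ell_1$ norm at most $B$ and can be computed from at most $B$ queries in $[0,1]^n$.*

*Proof.* Suppose first that all $x^s$ lie in $[0,1]^n$. The number $D(x^1,\dots,x^h)$ is the coefficient of $t_1\cdots t_h$ in $f(\sum_st_sx^s)$. By interpolation, it is a fixed combination of the values at $t\in\{0,1/K^2,\dots,K/K^2\}^h$. The corresponding points lie in $[0,1]^n$, so this number is bounded by a constant.

In the same way, the contraction is the coefficient of $t_2\cdots t_h$ in $\nabla f(\sum_{s\ge2}t_sx^s)$, and a bounded number of queries determine it.

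For general arguments, split each one into its positive and negative parts. For the $\ell_1$ bound, take $x^1$ to be the sign vector of the contraction. ∎

By (1), the attribution is a fixed finite combination of the vectors
$$a^{\mathbf k}_i=\sum_{j_1,\dots,j_l}D\big(e_i^{\otimes k_0},e_{j_1}^{\otimes k_1},\dots,e_{j_l}^{\otimes k_l}\big),\qquad h=|\mathbf k| .$$
Each pattern that occurs has at most $r$ entries greater than $1$. Fix one such pattern and an integer $d\ge1$. We estimate $a^{\mathbf k}$ without bias, using $O(d^r)$ contractions, with expected $\ell_p$ error $O(d^{-\theta})$.

**Step 1: probes.** Label the slots of $D$ by pairs $(b,s)$, with $0\le b\le l$ and $1\le s\le k_b$. A *probe* $X$ puts a sign vector $x^{b,s}$ in each slot. The entries $x_j^{b,s}$ with $s\ge2$ are independent and uniform, and
$$x^{b,1}_j=\prod_{s\ge2}x^{b,s}_j .$$
In particular, $x^{b,1}=\mathbf 1$ when $k_b=1$. *Column $j$* of $X$ consists of all entries with lower index $j$. Distinct columns are independent.

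For fixed $b$ and $j$, the product of all $k_b$ entries $x_j^{b,s}$ is $1$, and every nonempty proper subproduct has mean zero. Hence $\mathbb E\prod_sx^{b,s}_{j_s}$ is $1$ if all the $j_s$ are equal, and $0$ otherwise.

Let $V(X)$ be the contraction that leaves slot $(0,1)$ open, and put $Y_i(X)=x_i^{0,1}V_i(X)$. The preceding identity gives $\mathbb EY=a^{\mathbf k}$.

**Step 2: influences.** Replace the vector in slot $(0,1)$ by an independent uniform sign vector $\sigma$. The value of $D$ on the resulting arguments is $\Phi(\sigma,X)=\langle\sigma,V(X)\rangle$.

Let $g^{b,s}$ be the contraction of these arguments that leaves slot $(b,s)$ open. Thus $g^{0,1}=V$. Put
$$q_j=\mathbb E\sum_{b,s}|g_j^{b,s}|,\qquad L=KB .$$
By Lemma 3, $\sum_j\sum_{b,s}|g_j^{b,s}|\le L$ always, and so $\sum_jq_j\le L$.

Each $g_j^{b,s}$ has degree at most $2K$ in the independent signs. Hypercontractivity gives
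$$\sum_{b,s}\mathbb E(g_j^{b,s})^2\le Cq_j^2 .\tag{5}$$

Fix a set $H\subseteq[n]$ and let $X^0$ be an independent probe. Let $X^*$ take its columns in $H$ from $X$ and its other columns from $X^0$. We claim that
$$\mathbb E\|V(X)-V(X^*)\|_2^2\le C\sum_{j\notin H}q_j^2 .\tag{6}$$

Averaging over $\sigma$ shows that the left side equals
$$\mathbb E\big(\Phi(\sigma,X)-\Phi(\sigma,X^*)\big)^2=2\,\mathbb E\operatorname{Var}\big(\Phi\mid\sigma,\text{ columns in }H\big).$$
Flipping an independent sign $x_j^{b,s}$ changes entry $j$ in slot $(b,s)$. If $b\ge1$, it also changes entry $j$ in slot $(b,1)$. No other argument of $\Phi$ changes.

Make these changes one after the other. The first changes $\Phi$ by $2|g_j^{b,s}|$ in absolute value, with $g$ evaluated at the old probe. The second changes it by $2|g_j^{b,1}|$, with $g$ evaluated at the new probe, because $g^{b,1}$ does not depend on slot $(b,1)$.

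The old and new probes have the same distribution. By (5), the mean squared change is at most $Cq_j^2$. Each column has at most $K$ independent signs, so the Poincaré inequality proves (6).

**Step 3: the estimator.** Put $M=d^r$.

1. Start with $H=\emptyset$, and repeat the following independently $d$ times. Draw $(\sigma,X)$ and compute all $g^{b,s}$. Choose at most one index, taking $j$ with probability $\sum_{b,s}|g_j^{b,s}|/L$, and add it to $H$.
2. Draw $X^0$. For $i\in H$, compute $\mu_i=\mathbb E[Y_i(X^*)\mid H,X^0]$ exactly.
3. Draw fresh probes $X^1,\dots,X^M$, and output
$$\hat a_i=\begin{cases}\dfrac1M\displaystyle\sum_{t}Y_i(X^t),&i\notin H,\\[3mm] \mu_i+\dfrac1M\displaystyle\sum_t\big(Y_i(X^t)-Y_i((X^t)^*)\big),&i\in H.\end{cases}$$

Given $H$ and $X^0$, the output has mean $a^{\mathbf k}$.

**Step 4: the cost.** The first and third stages use $O(d+M)$ contractions. For the second stage, note that the groups $b$ are conditionally independent, so they can be averaged separately. Let $\xi^{b,s}$ be the vector in slot $(b,s)$ of $X^0$, with its entries in $H$ set to zero.

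- If $b\ge1$ and $k_b\ge2$, the conditional mean of the tensor $x^{b,1}\otimes\dots\otimes x^{b,k_b}$ of $X^*$ is
$$\sum_{j\in H}e_j^{\otimes k_b}+\xi^{b,1}\otimes\dots\otimes\xi^{b,k_b}.$$
Indeed, an entry in which some $j\in H$ occupies some but not all positions has mean zero. This is a sum of at most $d+1$ product tensors.
- If $b\ge1$ and $k_b=1$, the group is the single vector $\mathbf 1$.
- If $k_0\ge2$ and $i\in H$, the conditional mean of $x_i^{0,1}\,x^{0,2}\otimes\dots\otimes x^{0,k_0}$ is $e_i^{\otimes(k_0-1)}$. There are at most $d$ such $i$.
- If $k_0=1$, the index $i$ enters only through the open slot, so the same contractions serve all $i$.

Hence $(d+1)^r$ contractions give all the $\mu_i$. The same computation with $H=[n]$ gives $a^{\mathbf k}$ exactly, from $O(n^r)$ contractions.

**Step 5: the error.** Feature $j$ is missing from $H$ with probability $(1-q_j/L)^d\le\exp(-dq_j/L)$. For $1\le p'\le2$ and $t\ge0$ we have $t^{p'-1}\exp(-t)\le1$. Therefore
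$$\mathbb E\sum_{j\notin H}q_j^{p'}\le\sum_jq_j\,(L/d)^{p'-1}\le Cd^{1-p'}.\tag{7}$$

For $i\notin H$, inequality (5) gives $\mathbb E[(\hat a_i-a_i^{\mathbf k})^2\mid H]\le Cq_i^2/M$. By Jensen's inequality and (7) with $p'=p$,
$$\mathbb E\sum_{i\notin H}|\hat a_i-a_i^{\mathbf k}|^p\le Cd^{1-p}M^{-p/2}.$$

For $i\in H$, the sign $x_i^{0,1}$ is the same in $X$ and $X^*$. So $|Y_i(X)-Y_i(X^*)|=|V_i(X)-V_i(X^*)|$. By (6), and by (7) with $p'=2$,
$$\mathbb E\sum_{i\in H}(\hat a_i-a_i^{\mathbf k})^2\le\frac{C}{Md}.$$
Since $|H|\le d$, the inequalities of Hölder and Jensen give
$$\mathbb E\sum_{i\in H}|\hat a_i-a_i^{\mathbf k}|^p\le d^{1-p/2}\Big(\frac C{Md}\Big)^{p/2}\le Cd^{1-p}M^{-p/2}.$$

Adding the two parts, we obtain
$$\mathbb E\|\hat a-a^{\mathbf k}\|_p\le Cd^{1/p-1}M^{-1/2}=Cd^{-\theta}.$$

Now combine the patterns with their coefficients $c_{\mathbf k}$. The result is an unbiased estimate of $a(f)$ that uses $O(d^r)$ queries and has expected error at most $C'd^{-\theta}$. For $\varepsilon>0$, take $d=\lceil(3C'/\varepsilon)^{1/\theta}\rceil$ and apply Markov's inequality. If $\varepsilon=0$ or $d>n$, use the exact computation instead. ∎

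### Proof of Theorem 3

The upper bound is Theorem 2 with $\varepsilon=0$. For the lower bound, take the random model from the proof of Theorem 1 with $d=\lfloor n/K\rfloor$.

Each matrix entry, indexed by $(J,J')$, multiplies one polynomial $\zeta^\alpha$. The entries are independent, so $\mathbb E\|a(f)\|_2^2$ is the sum of $\|a(\zeta^\alpha)\|_2^2$ over all entries.

Suppose $J_b\ne J'_b$ for some $b\in R$. Then two different blocks have exponents $1$ and $k_b-1$ in $\alpha$, and neither is divisible by $k_b$. In a monomial of $G_i(y(t))$, only the block containing $i$ can have an exponent that is not divisible by its size. By (2), $a(\zeta^\alpha)=0$.

There remain $\nu N$ diagonal entries. For each of them, $\zeta^\alpha$ involves at most $K$ features and has bounded coefficients, so $\|a(\zeta^\alpha)\|_2\le C$. Hence
$$\mathbb E\|a(f)\|_2^2\le C\nu N=Cd\eta^2 .$$
By Markov's inequality, $\|a(f)\|_2\le C\sqrt d\,\eta$ with probability at least $0.99$.

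Combine this with (3), and with (4) for $p=2$. Consider an algorithm with at most $N/8$ queries. With probability at least $0.73$, the model $f/\Lambda$ lies in $\mathcal F$ and the error exceeds $\delta\|a(f/\Lambda)\|_2$, for a constant $\delta>0$. Averaging over seeds finishes the proof as before. ∎

### Proofs of Theorems 4–6

All power series below are truncated at degree $K$, and we take $n>K$.

**Lemma 4.** *For $m\ge1$ with $2m\le K$, the coefficient of $P_2^m$ in $\sum_iG_i$ is $c_{(2;2,\dots,2)}$, where the pattern has $m$ entries. Every complete anonymous rule has $r\le\lfloor(K-1)/2\rfloor$.*

*Proof.* Summing (1) over $i$ turns the term of $\mathbf k$ into $c_{\mathbf k}P_{k_0}P_{k_1}\cdots P_{k_l}$. This proves the first claim.

For a complete rule, $\sum_iG_i=\exp(P_1)-1$, which contains no power of $P_2$. A pattern with more than $\lfloor(K-1)/2\rfloor$ entries greater than $1$ must consist of exactly $K/2$ twos. By the first claim, its coefficient is zero. ∎

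**Proof of Theorem 4.** For Gradient\*Input, Integrated Gradients and Occlusion-1, the polynomial $G_i$ is, respectively,
$$y_i,\qquad y_i\sum_{h\ge0}\frac{P_1^h}{(h+1)!},\qquad \exp(y_i)-1 .$$
The exponents are $0$, $0$ and $1$.

For the Shapley value, write $1/s=\int_0^1t^{s-1}dt$, as in Owen (1972). This gives
$$G_i=(e^{y_i}-1)\int_0^1\prod_{j\ne i}(1-t+te^{y_j})\,dt .$$
Let $\log(1-t+te^y)=\sum_{k\ge1}\psi_k(t)y^k$, so that $\psi_1=t$ and $\psi_2=t(1-t)/2$. Differentiating this identity in $t$ yields
$$G_i=\int_0^1\Big(\sum_k\psi_k'(t)\,y_i^k\Big)\exp\Big(\sum_k\psi_k(t)P_k\Big)dt .$$
The coefficient of $y_iP_2^m$ is $\frac1{m!}\int_0^1\psi_2^m\,dt$, which is positive. Hence $r\ge\lfloor(K-1)/2\rfloor$, and Lemma 4 gives equality.

For Expected Gradients,
$$\sum_iG_i=\mathbb E\exp(y\cdot\Delta)-1=\exp(P_2/2)-1 .$$
By Lemma 4, the pattern with $\lfloor K/2\rfloor$ twos has a nonzero coefficient. So $r=\lfloor K/2\rfloor$. ∎

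**Proof of Theorem 5.** Lemma 4 gives the upper limit on $r$.

For $0\le m\le\lfloor(K-1)/2\rfloor$, use the Shapley weights on terms of order at most $2m+1$, and the Integrated Gradients weights on the others. This rule is complete, anonymous and nonnegative. The expansion (1) respects degrees, so the formulas in the preceding proof show that its exponent is $m$.

If $r=0$, then $G_i=y_i\,h(P_1)$ for some polynomial $h$. Completeness gives $P_1h(P_1)=\exp(P_1)-1$. This determines $h$, and the resulting rule is Integrated Gradients. ∎

**Proof of Theorem 6.** Let $\bar G_i$ be the generating polynomial of $\bar w$. If all offsets are equal, then $\bar G_i$ is obtained from $G_i$ by multiplying the part of degree $h$ by $\mathbb E\Delta_1^h$. No new pattern appears, so the exponent does not increase.

In general, de Finetti's theorem says that the $\Delta_j$ are independent and identically distributed conditionally on a random distribution. Let $\chi_1,\dots,\chi_K$ be the cumulants of that distribution. By Hölder's inequality and the moment assumption, products of cumulants of total order at most $K$ are integrable. Since $w$ is complete,
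$$\sum_i\bar G_i=\sum_{1\le|\kappa|\le K}\mathbb E\Delta^\kappa\,\frac{y^\kappa}{\kappa!}=\mathbb E\exp\Big(\sum_k\frac{\chi_kP_k}{k!}\Big)-1,$$
where the last expectation is taken coefficient by coefficient.

Put $m=\lfloor K/2\rfloor$. The coefficient of $P_2^m$ is $\mathbb E\chi_2^m/(2^mm!)$. Here $\chi_2\ge0$ is the conditional variance, and it vanishes almost surely only if all offsets are almost surely equal. In every other case the coefficient is positive. By Lemma 4, the exponent of $\bar w$ is then $m$. ∎
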